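\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[A short proof for the Gibbs sampler of the 1-D Ising model]{A short proof of a convergence bound for the Gibbs sampler of the generalized 1-D Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary: 60J22, Secondary: 60J10, 60G42.}
\keywords{Gibbs sampler, Ising model, Potts model, spectral gap, martingale differences.}

\begin{abstract}
Consider the random scan Gibbs sampler for the one-dimensional ferromagnetic Ising model with $n$ sites, $N\geq 2$ states, free ends and no external field, at temperature $T>0$. By a geometric method, Helali (2018) showed that its spectral gap exceeds $n^{-2}N/(e^{4/T}+N-1)$. We give a short, self-contained proof by the martingale method. It consists of a comparison of two variances on the set of $N$ states, followed by the triangle inequality. The same proof shows that the gap is at least $n^{-1}N/(e^{4/T}+N-1)$.
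\end{abstract}
\maketitle

\section*{Introduction}
The generalized Ising model, also called the Potts model, describes sites which carry one of $N$ colors and prefer to agree with their neighbors. In dimension one, with free ends and no external field, its state space is $\chi=\{1,\dots,N\}^n$ and its distribution is
$$\pi(x)=\frac{1}{Z_T}\exp\Big\{\frac1T\sum_{k=1}^{n-1}\big(\ind{x_k=x_{k+1}}-\ind{x_k\neq x_{k+1}}\big)\Big\},\qquad x\in\chi,$$
where $Z_T$ makes the total mass equal to one. Throughout the paper $n\geq1$, $N\geq2$ and $0<T<\infty$.

One step of the random scan Gibbs sampler (see \cite{GG}) picks a site uniformly and redraws its color from $\pi$ conditioned on all the other sites. Its transition matrix is therefore
$$P=\frac1n\sum_{i=1}^nE_i,\qquad E_if=\E_\pi[\,f\mid x_j,\ j\neq i\,].$$
Each $E_i$ is an orthogonal projection in $L^2(\pi)$, and $P$ is irreducible. Thus $P$ has real eigenvalues $1=\beta_0>\beta_1\geq\dots\geq\beta_{|\chi|-1}$. The number $\beta^*=\max\{\beta_1,|\beta_{|\chi|-1}|\}$ controls the distance to equilibrium through the inequality of Diaconis and Stroock (see \cite{DS}):
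$$4\,\|P^k(x,\cdot)-\pi\|_{var}^2\leq\frac{1-\pi(x)}{\pi(x)}\,(\beta^*)^{2k}.$$

Diaconis and Stroock also bound $\beta_1$ by joining each pair of configurations with a path and estimating the load on the busiest edge. Ingrassia applies this geometric method to general Gibbs samplers (see \cite{In}), and Shiu and Chen evaluate the load for the present model with two states (see \cite{SC}). Helali extends their computation to three states and then to $N$ states (see \cite{He}, Theorems 2 and 3), with the following conclusion.

\begin{theo}[Helali 2018]\label{helali}
For all $n\geq1$, $N\geq2$ and $T>0$,
$$\beta_1<1-N\,n^{-2}\,\frac{e^{-4/T}}{1+(N-1)e^{-4/T}}=1-\frac{N}{n^2\,(e^{4/T}+N-1)}.$$
\end{theo}

In this paper we prove Theorem \ref{helali} without paths, and we gain a factor $n$ in the gap (see Theorem \ref{main}). We reveal the colors from left to right and split the variance of a function into the contributions of the successive sites. If the function ignores site $i$, then the color at $i$ matters only as a forecast of the color at $i+1$, so it contributes less than the latter does. A quantitative form of this observation (see Lemma \ref{key}) is all that we need from the model.

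The strategy is the martingale method of Lu and Yau (see \cite{LY}), in the form developed for quantum spin chains by Nachtergaele and by Spitzer and Starr (see \cite{Na} and \cite{SS}). No result of the papers cited is assumed in the proofs. Section 1 states the results, Section 2 compares them with earlier work and Section 3 proves them.

\section{Main result}
\subsection{Selection of the martingale}
Put $t=e^{2/T}-1>0$ and define a symmetric stochastic matrix on the colors by
$$K(a,b)=\frac{1+t\,\ind{a=b}}{N+t}.$$
The factor of $\pi(x)$ belonging to the sites $k,k+1$ is a constant multiple of $K(x_k,x_{k+1})$, so
$$\pi(x)=\frac1N\prod_{k=1}^{n-1}K(x_k,x_{k+1}).$$
Hence $\pi$ is the law of $(X_1,\dots,X_n)$, where $(X_i)_{i\in\Z}$ is the stationary Markov chain with transition matrix $K$. We identify $f:\chi\to\R$ with the random variable $f(X_1,\dots,X_n)$, write $\|\cdot\|$ for the $L^2$ norm, and set
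$$\F_i=\sigma(X_j:\ j\leq i),\qquad \Delta_if=\E[f\mid\F_i]-\E[f\mid\F_{i-1}],\qquad i\in\Z.$$
The martingale $\E[f\mid\F_i]$ equals $f$ for $i\geq n$. It tends uniformly to $\E f$ as $i\to-\infty$, because the conditional law $K^{1-i}(X_i,\cdot)$ of $X_1$ tends to the uniform law. Its increments are orthogonal, and therefore
\begin{equation}\label{pyth}
\sum_{i\in\Z}\|\Delta_if\|^2=\Var f\leq\|f\|^2 .
\end{equation}

\subsection{Martingale bound of the second largest eigenvalue}
We use the constants
$$D=N+2t,\qquad S=D+t^2=e^{4/T}+N-1,\qquad \varepsilon=\frac{1+t}{D}\cdot\frac{t^2}{S}.$$
Note that $\varepsilon<1/2$, since $2(1+t)\leq D$ and $t^2<S$.

\begin{lem}\label{key}
Let $i\in\Z$ and suppose that $h:\chi\to\R$ does not depend on $x_i$, which is automatic when $i\notin\{1,\dots,n\}$. Then
$$\sqrt{1-\varepsilon}\;\|\Delta_ih\|\leq\sqrt{\varepsilon}\;\|\Delta_{i+1}h\|.$$
\end{lem}

Combining these inequalities over all sites gives the main result.

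\begin{theo}\label{main}
For all $n\geq1$, $N\geq2$ and $T>0$, the Gibbs sampler $P$ satisfies
$$\beta_1\leq1-\frac{N}{n\,(e^{4/T}+N-1)}.$$
\end{theo}

Theorem \ref{helali} follows, with its strict inequality. Indeed, for $n\geq2$ we have $1/n>1/n^2$. For $n=1$ the matrix $P$ is the projection onto the constants, so $\beta_1=0<1-N/S$.

\subsection{Bound for the eigenvalues in absolute value}
An average of orthogonal projections has no negative eigenvalue. This is a known property of Gibbs samplers (see \cite{DGU}), and it gives $\beta^*=\beta_1$.

\begin{cor}
For all $n\geq1$, $N\geq2$ and $T>0$, Theorems \ref{helali} and \ref{main} hold with $\beta^*$ in place of $\beta_1$.
\end{cor}

The corresponding argument in \cite{He} relies on Ingrassia's estimate of the smallest eigenvalue and assumes $n>N/\sqrt2$.

\section{Discussion}
The proof in \cite{He} starts from the geometric bound of \cite{DS} and constructs a family of paths. It then identifies the paths through a given edge, sums their weights by means of color-exchanging bijections, maximizes over the colors of the two neighbors, and treats the end sites separately. None of these steps occurs here. The only quantities computed from the model are the entries of $K$ and $K^2$, and one argument covers every site and every $N$. The extra factor $n$ in \cite{He} is the length of the paths, and it disappears with them.

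The closest work in method is that of Spitzer and Starr. For frustration free quantum spin chains, they pass from a local overlap $\varepsilon<1/2$ to a gap bound with the constant $1-2\sqrt{\varepsilon(1-\varepsilon)}$ (see \cite{SS}, Corollary 2.3). This principle and this constant, which reappears in \eqref{gap}, are theirs. They use an induction on the length of the chain, whereas we use the triangle inequality in $\ell^2(\Z)$. Our contribution is the estimate of Lemma \ref{key}, together with the use of a filtration indexed by all of $\Z$, which removes the boundary. This choice matters: if the filtration began at site $1$, the lemma at that site would require $t^2/(N+t)^2$ in place of $\varepsilon$, and this tends to $1$ as $T\to0$.

Two other short arguments from the literature do not reach Theorem \ref{helali}. The first is the cut-width bound (see \cite{BKMP}, Proposition 1.1), which for $N=2$ gives only $1-\beta_1\geq n^{-2}e^{-8/T}$. The second is the two-site Bochner criterion, as stated in \cite{LL}, Theorem 1. To cover all $n$, it needs the correlation of two adjacent interior sites, given all the others, to be at most $1/2$. When both outer neighbors have the same color, the indicators of that color at the two sites have correlation
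$$\frac{(1+t)^2}{S}-\frac{1+t}{D}=\frac12+\frac{N-2}{4t}+O(t^{-2})\qquad(t\to\infty),$$
which exceeds $1/2$ at low temperature for each $N\geq3$.

That the gap has order $1/n$ for fixed $N$ and $T$ belongs to the classical theory of spin systems with decaying correlations (see \cite{LY} and \cite{Ma}). The content of Theorems \ref{helali} and \ref{main} lies in the explicit constant. For $N=2$ the constant $N/S$ equals $1-\tanh(2/T)$, the relaxation rate found by Glauber (see \cite{Gl}).

\begin{rem}
The order $1/n$ in Theorem \ref{main} is optimal for each fixed $N$ and $T$. To see this, put $p=t/(N+t)$, let $\psi$ have mean $0$ and variance $1$ under the uniform law on the colors, and take $f=\sum_{j=1}^n\psi(X_j)$. Since $\E[\psi(X_j)\psi(X_k)]=p^{|j-k|}$, we have $n^{-1}\Var f\to(1+p)/(1-p)$. Also $\|f-E_if\|\leq1$ for all $i$, and for $1<i<n$,
$$\|f-E_if\|^2\leq\Big\|\psi(X_i)-\frac{p}{1+p^2}\big(\psi(X_{i-1})+\psi(X_{i+1})\big)\Big\|^2=\frac{1-p^2}{1+p^2}.$$
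Formula \eqref{rayleigh} below then gives $\limsup_{n\to\infty}n(1-\beta_1)\leq(1-p)^2/(1+p^2)$. For $N=2$ the right side equals $N/S$, so in that case no larger constant is valid for all $n$.
\end{rem}

\section{Proofs of the main results}
\subsection{Proof of Lemma \ref{key}}
Condition on $\F_{i-1}$ and write $u=X_{i-1}$. The conditional laws of $X_i$ and $X_{i+1}$ are
$$\mu(a)=K(u,a)=\frac{1+t\,\ind{a=u}}{N+t},\qquad \nu(a)=K^2(u,a)=\frac{D+t^2\,\ind{a=u}}{(N+t)^2}.$$
Since $h$ does not depend on $x_i$, the Markov property gives $\E[h\mid\F_{i+1}]=\varphi(X_{i+1})$, where $\varphi$ is a function of one color determined by $\F_{i-1}$. With $p=t/(N+t)$, it follows that
$$\E[h\mid\F_i]=(K\varphi)(X_i)=p\,\varphi(X_i)+\frac1{N+t}\sum_{a}\varphi(a).$$
Consequently
\begin{equation}\label{two}
\E\big[(\Delta_ih)^2\mid\F_{i-1}\big]=p^2\Var_\mu\varphi,\qquad
\E\big[(\Delta_ih+\Delta_{i+1}h)^2\mid\F_{i-1}\big]=\Var_\nu\varphi.
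\end{equation}

The ratio $p\,\mu(a)/\nu(a)$ equals $t(1+t)/S$ for $a=u$ and $t/D$ for $a\neq u$. The first value is the larger one, because $S=D+t^2\leq(1+t)D$, and the product of the two values is $\varepsilon$. Of two distinct colors at most one equals $u$, so $p^2\mu(a)\mu(b)\leq\varepsilon\,\nu(a)\nu(b)$ whenever $a\neq b$. Hence
$$p^2\Var_\mu\varphi=\sum_{a<b}p^2\mu(a)\mu(b)\big(\varphi(a)-\varphi(b)\big)^2\leq\varepsilon\Var_\nu\varphi.$$
Taking expectations in \eqref{two} and using orthogonality, we obtain
$$\|\Delta_ih\|^2\leq\varepsilon\big(\|\Delta_ih\|^2+\|\Delta_{i+1}h\|^2\big),$$
which is the claim. \qed

\subsection{Proof of Theorem \ref{main}}
Since $I-P$ is the average of the orthogonal projections $I-E_i$, the Rayleigh formula reads
\begin{equation}\label{rayleigh}
n(1-\beta_1)=\min_{f\text{ nonconstant}}\ \frac{\sum_{i=1}^n\|f-E_if\|^2}{\Var f}.
\end{equation}
Given $f$, set $g_i=f-E_if$ for $1\leq i\leq n$, and $g_i=0$ for all other $i\in\Z$. In both cases $h=f-g_i$ does not depend on $x_i$. Lemma \ref{key} and the triangle inequality give
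$$\sqrt{1-\varepsilon}\,\|\Delta_if\|-\sqrt\varepsilon\,\|\Delta_{i+1}f\|
\leq\sqrt{1-\varepsilon}\,\|\Delta_ig_i\|+\sqrt\varepsilon\,\|\Delta_{i+1}g_i\|.$$
By the Cauchy--Schwarz inequality and \eqref{pyth}, the right side is at most $\|g_i\|$. Thus
$$\sqrt{1-\varepsilon}\,\|\Delta_if\|\leq\sqrt\varepsilon\,\|\Delta_{i+1}f\|+\|g_i\|\qquad\text{for all } i\in\Z.$$
Take the $\ell^2(\Z)$ norm of both sides and use \eqref{pyth} again:
$$\big(\sqrt{1-\varepsilon}-\sqrt\varepsilon\,\big)\sqrt{\Var f}\leq\Big(\sum_{i=1}^n\|g_i\|^2\Big)^{1/2}.$$
As $\varepsilon<1/2$, we may square this inequality, and \eqref{rayleigh} yields
\begin{equation}\label{gap}
n(1-\beta_1)\geq1-2\sqrt{\varepsilon(1-\varepsilon)}.
\end{equation}
Finally, write $\varepsilon=mt^2/S$ with $m=(1+t)/D$, so that $1-\varepsilon=(D+(1-m)t^2)/S$. Since $4m(1-m)\leq1$,
$$4\varepsilon(1-\varepsilon)=\frac{t^2}{S^2}\Big(4(1+t)+4m(1-m)\,t^2\Big)\leq\frac{t^2(t+2)^2}{S^2}=\Big(1-\frac NS\Big)^2.$$
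Together with \eqref{gap}, this gives $n(1-\beta_1)\geq N/S$. \qed

\end{document}
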